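# Orienting Causal Graphs without Orientation-Faithfulness: A Complete Algorithm for Conservative PC Patterns and NP-Hardness Beyond Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The conservative PC algorithm assumes adjacency-faithfulness in place of faithfulness and marks as ambiguous the triples that it cannot classify. This paper studies maximal orientations in that setting. We first give a polynomial-time algorithm that finds every orientation implied by such a pattern, and show that no finite set of Meek-style rules does so. Our main result is that finding the orientations implied by the distribution itself is NP-hard. This holds for linear Gaussian models of bounded degree, with the skeleton and exact covariance given, and with all partial correlations of adjacent variables bounded away from zero. Even if the Markov equivalence class is uniquely determined, no polynomial-time algorithm beats random guessing of its arcs by a constant margin in the worst case, unless NP = RP. Under the same assumption, we obtain faithful models whose equivalence class can be learned from $O(\log n)$ samples, but not in polynomial time.

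## 1. Introduction

Directed acyclic graphs (DAGs) turn causal hypotheses into statements about conditional independence, which can be checked against data. As the data rarely single out one DAG, discovery algorithms return a *partially directed acyclic graph* (PDAG). The PC algorithm (Spirtes et al., 2000) does this in two phases. It first finds the skeleton. It then classifies each unshielded triple as a collider or a noncollider and computes the *maximal orientation*, which contains all arcs that follow.

The two phases use different parts of the faithfulness assumption. The first needs *adjacency-faithfulness*: no conditioning set makes adjacent variables independent. The second needs *orientation-faithfulness*: every set that separates the ends of an unshielded triple reveals the true status of that triple. The *conservative PC* (CPC) algorithm of Ramsey et al. (2006) drops the second assumption. If the separating sets disagree, it marks the triple as *ambiguous*. The result is called an *extended pattern*, or e-pattern.

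CPC is sound, but it can miss orientations, as Fig. 1 shows. This leaves two questions. Which orientations follow from an e-pattern? And can an efficient algorithm, using more information than the e-pattern, find all orientations that follow from the distribution?

```
   G:  a --- b          M:  a --- b
       |     |              |     |
       |     |              |     v
       c --- d              c --> d
```

*Figure 1: In the e-pattern $G$, the triple $(b,d,c)$ is ambiguous and the other three are noncolliders. No Meek rule applies. Yet the cycle needs a sink, so the maximal orientation is $M$.*

**Previous Work.** Without ambiguous triples, the four rules of Meek (1995) are complete. Dor and Tarsi (1992) extend a PDAG to a DAG by repeatedly removing a sink. Wienöbst et al. (2021) compute extensions and maximal orientations in time $O(n^3)$, and in linear time for bounded degree. Luttermann et al. (2023), whose paper is our starting point, give a simple cubic variant of the Dor-Tarsi algorithm. They also demonstrate that maximal orientations are computed quickly once a single extension is known.

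Less is known for ambiguous triples, which also occur in the majority rule of Colombo and Maathuis (2014). The usual practice is to apply only those Meek rules that do not rely on such a triple. We are not aware of a complete procedure in the literature. Spirtes and Zhang (2014) test the Markov condition for every way of resolving the ambiguous triples, which takes exponential time.

The question is also statistical. The finite-sample analysis of PC (Kalisch and Bühlmann, 2007) uses a strong form of faithfulness, which is restrictive (Uhler et al., 2013). The estimators of van de Geer and Bühlmann (2013) and Raskutti and Uhler (2018) avoid it, but rely on exhaustive search. Greedy versions of the latter need stronger assumptions than the exhaustive one (Solus et al., 2021).

The closest hardness results do not cover this situation. Chickering et al. (2004) prove that large-sample structure learning is NP-hard, using discrete distributions with hidden variables and no given skeleton. Ordyniak and Szeider (2013) prove hardness on bounded-degree graphs for arbitrary local scores, which need not come from a distribution. Wang and Zhou (2026) show that complete orientation is NP-hard when latent variables are combined with background knowledge. Our instances have neither.

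**Our contributions.** We answer both questions.

1. We compute the maximal orientation of an extendable e-pattern, with optional known arcs, in time $O(n(n+m+t))$, where $t$ counts the noncolliders (Theorem 1). No sound procedure that sees only the e-pattern can orient more (Theorem 2).
2. No finite set of Meek-style rules is complete, and deciding whether any edge can be oriented is P-complete. For bounded degree, our run time is essentially optimal under the Strong Exponential Time Hypothesis (Theorem 3).
3. Our main result is that orientation from the distribution is NP-hard, even for well-conditioned Gaussian models of bounded degree with known skeleton (Theorem 4). It is hard to tell whether most edges are identifiable or none is, even when one valid DAG is supplied. This yields a gap between statistical and computational learnability for faithful models, unless NP = RP (Corollary 1).

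## 2. Preliminaries

Graphs have $n$ vertices and $m$ edges, with at most one edge per pair. An edge is an arc $u\to v$ or an undirected edge $u-v$. The *skeleton* ignores directions, and $G[W]$ is the subgraph induced by $W$. A triple $(a,b,c)$ is *unshielded* if $b$ is adjacent to $a$ and $c$, while $a\neq c$ are nonadjacent. It is a *collider* in a DAG if $a\to b\leftarrow c$. Two DAGs are *Markov equivalent* if they have the same skeleton and unshielded colliders. Every vertex counts as its own ancestor.

**Definition 1.** An *e-PDAG* $G$ is a PDAG together with a set $T$ of $t$ unshielded triples, called its *noncolliders*. A DAG is a *consistent extension* of $G$ if

1. it has the skeleton of $G$,
2. it contains all arcs of $G$, and
3. no triple in $T$ is a collider in it.

We write $[G]$ for the set of consistent extensions and call $G$ *extendable* if $[G]\ne\emptyset$. The *maximal orientation* directs exactly the edges on which all members of $[G]$ agree. For an ordinary PDAG, $T$ contains every unshielded triple that is not already a collider.

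An *e-pattern* labels each unshielded triple of a skeleton as collider, noncollider or ambiguous. We view it as the e-PDAG whose arcs are those of its colliders.

A distribution $P$ is *Markov* to a DAG if, in some (equivalently, every) topological ordering, each variable is independent of its other predecessors given its parents. For nonadjacent $u,w$, this implies
$$u\perp w\mid \mathrm{pre}(u,w),\tag{1}$$
where $\mathrm{pre}(u,w)$ consists of all vertices other than $u,w$ that precede the later of the two.

Let $\mathcal D(P)$ be the set of DAGs to which $P$ is Markov and adjacency-faithful. It is a union of Markov equivalence classes. Its members share one skeleton, formed by the pairs that no set separates. If it is nonempty, it therefore consists of the sparsest DAGs to which $P$ is Markov. An edge is *identifiable* if it has the same direction in all members of $\mathcal D(P)$.

The CPC algorithm computes an e-pattern $G(P)$ on this skeleton. For each unshielded triple $(a,b,c)$, it considers all sets of neighbors of $a$, and all sets of neighbors of $c$, that separate $a$ from $c$. The triple is a collider if $b$ is in none of them, a noncollider if $b$ is in all of them, and ambiguous otherwise.

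In any $D\in\mathcal D(P)$, the parent set of the later of $a,c$ is one of these sets. It contains $b$ exactly if the triple is not a collider in $D$. Hence $\mathcal D(P)\subseteq[G(P)]$. We study one problem for each side of this inclusion.

**Problem 1** (E-MAX-ORIENT).
*Input:* An extendable e-PDAG $G$.
*Output:* Its maximal orientation.

**Problem 2** (IDENTIFY).
*Input:* The covariance matrix and skeleton of a Gaussian $P$ with $\mathcal D(P)\neq\emptyset$.
*Output:* The identifiable edges with their directions.

We will build distributions by the standard product construction (see Geiger and Pearl, 1993).

**Fact 1.** *Let the random vectors $(\xi_{g,v})_{v\in V_g}$, called factors, be independent for different $g$. Let variable $v$ be the tuple of all $\xi_{g,v}$ with $v\in V_g$. A conditional independence holds among the variables iff its restriction to $V_g$ holds in every factor $g$. The variables are Markov to a DAG $D$ iff every factor $g$ is Markov to $D[V_g]$.*

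The first claim holds because conditional distributions are again products over the factors. The second follows by applying the first along a topological ordering.

## 3. A Complete Algorithm for Extended Patterns

### 3.1 Dor-Tarsi with a Protected Vertex

Call $v\in W$ a *potential-sink* of $W$ if there is no arc $v\to w$ with $w\in W$ and no noncollider $(a,v,c)\in T$ with $a,c\in W$. Algorithm 1 removes potential-sinks for as long as it can, but leaves a protected set untouched.

The method adapts that of Dor and Tarsi (1992). A noncollider says that $b$ precedes $a$ or $c$, which is an OR-precedence constraint in scheduling. Möhring et al. (2004) use the same greedy argument to find the implications of such constraints.

```
Algorithm 1: ELIMINATE(G, R)
input : An e-PDAG G on V and a protected set R.
output: The set of surviving vertices.
1  W := V
2  while W has a potential-sink v that is not in R do
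3      W := W \ {v}
4  return W
```

**Theorem 1.** *Algorithm 1 runs in time $O(n+m+t)$. For $R=\emptyset$, it returns $\emptyset$ iff $G$ is extendable, and the reversed removal order then gives a consistent extension. For extendable $G$ and $R=\{c\}$, it returns*
$$W_c=\{u : u\text{ is an ancestor of }c\text{ in every }D\in[G]\}.$$
*Hence E-MAX-ORIENT is solvable in time $O(n(n+m+t))$.*

**Proof.** For each vertex, count its remaining children and the noncolliders centered at it whose ends both remain. Keep the unprotected vertices with count zero in a queue. Each arc and each triple causes at most one decrement, which gives the run time.

Two observations follow from Definition 1.

- (i) An ordering $v_1,\dots,v_n$ is a topological ordering of a consistent extension iff every $v_i$ is a potential-sink of $\{v_1,\dots,v_i\}$.
- (ii) If $v\in W$ is not a potential-sink of $W$, then $v$ has a child in $W$ in every $D\in[G]$.

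If $G$ is extendable, (ii) shows that every nonempty set has a potential-sink. Together with (i), this proves the claim for $R=\emptyset$.

Let $W$ be the output for $R=\{c\}$ and let $D\in[G]$. By (ii), every vertex of $W$ except $c$ has a child in $D[W]$. Following children must end at $c$, so all of $W$ consists of ancestors of $c$.

Conversely, lift the protection and finish the elimination. By (i), this yields an extension with a topological ordering that starts with $W$. In it, no vertex outside $W$ is an ancestor of $c$.

Finally, an edge between $u$ and $c$ is $u\to c$ in all extensions iff $u\in W_c$. So $n$ runs suffice. ∎

The theorem amounts to one complete rule: *if $c$ is the only potential-sink of a set $W$, direct all edges between $W$ and $c$ towards $c$.* The four Meek rules are instances with $|W|\le4$.

### 3.2 Every Extendable Pattern Occurs

One might hope that the e-patterns of actual distributions have special structure, or that some of their extensions can always be discarded. Neither is the case.

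**Theorem 2.** *For every extendable e-pattern $G$, there is a distribution $P$ of finite-valued variables with $G(P)=G$ and $\mathcal D(P)=[G]$.*

**Proof.** Apply Fact 1, with fresh independent uniform $\xi,\eta\in\mathbb Z_3$ in each factor. Use $(\xi,\xi)$ for each edge, $(\xi,\xi,\xi)$ for each noncollider and $(\xi,\xi+\eta,\eta)$ for each collider.

The edge factors make adjacent variables dependent given any set. A set separates nonadjacent $a,c$ iff it contains the middle vertex of every noncollider with ends $a,c$, and of no collider with these ends. The middle vertices of these noncolliders thus form a separating set of neighbors of $a$. It stays separating when the middle vertex of an ambiguous triple with ends $a,c$ is added. So the skeleton and all labels are those of $G$.

A noncollider factor is Markov to exactly the three noncollider orientations of its triple. A collider factor is Markov to the collider orientation only. Fact 1 gives $\mathcal D(P)=[G]$. ∎

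Thus any arc beyond those of Theorem 1 is wrong for some causal model that produces $G$. Moreover, all e-patterns constructed in the next section are true outputs of the CPC labeling.

## 4. Limits of Rules and Faster Algorithms

We now show that Algorithm 1 can simulate monotone circuits. Our circuits have binary AND gates and OR gates with at most two inputs. An OR gate with one input is a *copy*, and one with no input is the constant $0$.

**Lemma 1.** *From a monotone circuit with inputs $x_1,\dots,x_N$ and outputs $y_1,\dots,y_N$, one can construct an extendable e-pattern of linear size and bounded degree with the following property. Its maximal orientation adds the arc $y_i\to x_i$ iff $y_i=1$ on the $i$-th unit vector, and it adds no other arcs. The construction can be done in linear time or in logarithmic space.*

**Proof.** Insert copies so that every fan-out is at most two and each AND gate reads two private copies. Append two fresh copies to each output, and call the last one $y_i$. The vertices are the gates, including the inputs. Add the following edges.

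- For an OR gate $g$ reading $p$, add a new vertex $g'$ and the collider $g\to p\leftarrow g'$.
- For an AND gate $g$ reading $p,q$, add the noncollider $p-g-q$.
- For each $i$, add $y_i-x_i$.

All other unshielded triples are ambiguous. List the new vertices first, and each gate before the gates it reads. This gives a consistent extension.

Fix a gate $c$. Evaluate the circuit with $c$ forced to $1$ and all other inputs set to $0$. The gates of value $0$ can be removed in the order of evaluation. A gate $g\ne c$ of value $1$ has a child of value $1$, or is the center of a noncollider with both ends of value $1$. So no gate of value $1$ can be the first such gate to be removed. Hence the gates in $W_c$ are exactly those of value $1$.

It remains to inspect the undirected edges. For $p-g-q$, forcing $g$ leaves $p=0$. Forcing $p$ leaves $q=0$ and thus $g=0$. So $p-g$ stays undirected. Forcing $y_i$ leaves $x_i=0$, while forcing $x_i$ evaluates the circuit on the $i$-th unit vector. ∎

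By a *Meek-style rule* we mean a rule that is sound for all extendable e-PDAGs and whose premise is a fixed induced subgraph with labeled triples.

**Theorem 3.** *The following hold for extendable e-patterns.*

1. *No finite set of Meek-style rules is complete.*
2. *Deciding whether the maximal orientation adds any arc is $\mathsf P$-complete, even for bounded degree.*
3. *For bounded degree, E-MAX-ORIENT has no $O(n^{2-\delta})$ algorithm with $\delta>0$, unless the Strong Exponential Time Hypothesis fails.*
4. *An $O(n^{4-\delta})$ algorithm for E-MAX-ORIENT with $0<\delta\le1$ detects 4-cliques within the same bound.*

*Items 2–4 hold even if a consistent extension is given.*

**Proof.** (1) Take a long chordless cycle with one ambiguous triple and noncolliders elsewhere. As in Fig. 1, the ambiguous triple must be a collider. Every proper induced subgraph is a union of undirected paths, in which no direction is forced. So no sound rule on fewer vertices applies.

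(2) Membership in $\mathsf P$ follows from Theorem 1. Evaluating a monotone circuit is $\mathsf P$-complete (Goldschlager, 1977). Replace its true inputs by $x_1$ and its false inputs by $0$, and apply Lemma 1.

(3) Let $a_1,\dots,a_N,b_1,\dots,b_N\in\{0,1\}^d$. Under the hypothesis, an orthogonal pair $a_i,b_l$ cannot be detected in time $N^{2-\delta}\mathrm{poly}(d)$ (Williams, 2005). Let every output $y_i$ be a copy of
$$\bigwedge_{l}\ \bigvee_{j:\,b_l[j]=1}q_j,\qquad\text{where } q_j=\bigvee_{h:\,a_h[j]=1}x_h .$$
This circuit has size $O(Nd)$. It returns $0$ on the $i$-th unit vector iff $a_i$ is orthogonal to some $b_l$. Apply Lemma 1.

(4) It suffices to consider 4-partite graphs, with parts $B,X,Y,C$. Delete the edges between $X$ and $Y$. For $x\in X$, $b\in B$, $y\in Y$, label $(x,b,y)$ as a noncollider iff it was a triangle. Give each $c\in C$ a new neighbor $c'$, and label $(z,c,c')$ as a collider for each neighbor $z\in X\cup Y$ of $c$. All other unshielded triples are ambiguous. This takes time $O(n^3)$.

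The new vertices followed by $B,X,Y,C$ give an extension. For $c\in C$, the set $W_c$ meets $X\cup Y$ in the neighbors of $c$. It contains $b\in B$ iff $b$ formed a triangle with two of them. Thus $b-c$ becomes $b\to c$ iff this edge lay in a 4-clique. ∎

By item 2, testing whether any rule applies is $\mathsf P$-hard for *every* sound and complete system of orientation rules. In particular, adding reachability conditions to finitely many premises does not suffice, unless $\mathsf{NC}=\mathsf P$.

Theorem 1 gives time $O(n^2)$ for bounded degree and $O(n^4)$ in general. The first bound matches item 3. The second matches item 4 for combinatorial algorithms, under the usual conjecture that these need time $n^{4-o(1)}$ to detect 4-cliques.

## 5. Hardness of Resolving Ambiguous Triples

For a particular distribution, $\mathcal D(P)$ may be much smaller than $[G(P)]$. With $k$ ambiguous triples, it can be found in time $2^k\mathrm{poly}(n)$ for Gaussian $P$: try every resolution, compute an extension, and test the Markov condition. This section shows that such a search cannot be avoided in general.

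Let $\lambda>0$, $K\ge 1$ and a finite set $F\subset\mathbb Q$ be given. Write $\mathcal G$ for the class of centered Gaussian distributions $P$ such that

- $\mathcal D(P)\neq\emptyset$ and the skeleton has maximum degree at most $34$,
- the covariance matrix has entries in $F$ and eigenvalues in $[1/K,K]$, and
- the partial correlation satisfies $|\rho(u,w\mid S)|\ge\lambda$ for all adjacent $u,w$ and all sets $S$ of other variables.

Write $\mathcal G_1\subseteq\mathcal G$ for the subclass in which $\mathcal D(P)$ is a single Markov equivalence class and at least $5/7$ of the edges are identifiable.

**Theorem 4.** *There are $\lambda,K,F$ such that the following hold for algorithms that receive the covariance matrix and the skeleton.*

1. *Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm distinguishes the members of $\mathcal G_1$ from the members of $\mathcal G$ with no identifiable edge. This holds even if a DAG in $\mathcal D(P)$ is given.*
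2. *Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm finds a DAG in $\mathcal D(P)$ for every $P\in\mathcal G$. Under the Exponential Time Hypothesis, none does so in time $2^{o(n)}$.*
3. *Let $\delta>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm directs the edges so that, for every $P\in\mathcal G_1$, the expected fraction of correctly directed identifiable edges is at least $1/2+\delta$.*

By item 1, every sound polynomial-time algorithm returns no arc at all on some inputs whose equivalence class is uniquely determined, unless $\mathsf P=\mathsf{NP}$. As bounded degree implies $k=O(n)$, item 2 also excludes time $2^{o(k)}\mathrm{poly}(n)$.

The proof uses a four-cycle whose distribution fits exactly two orientations. We first encode formulas with such cycles, and then realize the encoding with scalar Gaussian variables.

### 5.1 From Formulas to Orientations

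A *formula* $\psi$ is here a conjunction of clauses $(\ell\vee\ell')$ and constraints $\mathrm{NAE}(\ell_1,\ell_2,\ell_3,\ell_4)$. The latter requires that the four literals are not all equal. Literals may repeat.

For each variable $z$, take a *ladder*, that is, a grid $\{0,1\}\times\{0,\dots,L_z\}$ with $L_z\ge1$. Its *rungs* join $(0,j)$ and $(1,j)$. Its *faces* are the four-cycles between consecutive rungs. The ladder is bipartite according to the parity of the coordinate sum. We encode $z=1$ by directing all its edges from even to odd, and $z=0$ by the reverse.

Reserve one rung for each occurrence of $z$, with reserved rungs at least three positions apart. A length linear in the number of occurrences suffices, and longer ladders are allowed. Name the ends of the rung of a literal $\ell$ as $p,q$, so that $p\to q$ encodes that $\ell$ is true. Now glue the ladders together.

- For $\mathrm{NAE}(\ell_1,\dots,\ell_4)$, identify $q_i$ with $p_{i+1}$, with indices modulo $4$. The four rungs form a cycle.
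- For $(\ell\vee\ell')$, identify $p$ with $p'$. Call the triple $(q,p,q')$ a *hinge*.

Let $H$ be the resulting graph, and call its faces and hinges *gadgets*. Each vertex is glued to at most one other, which lies on a different reserved rung. By the spacing of these rungs, $H$ is simple, faces are induced four-cycles, and hinges are unshielded. Every edge lies in a face. Every vertex has degree between $2$ and $6$, and lies in at most four faces and one hinge.

An orientation of $H$ is *admissible* if it is acyclic, no hinge is a collider, and every face is *alternating*. The last condition means that all four edges point from one pair of opposite corners to the other.

**Lemma 2.** *The admissible orientations of $H$ are exactly the encodings of the satisfying assignments of $\psi$.*

**Proof.** Consecutive faces share a rung. So all faces are alternating iff the orientation encodes an assignment. In that case, a hinge is a collider iff both of its literals are false.

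Every vertex that is not glued is a source or a sink, so a directed cycle uses glued vertices only. These induce the disjoint four-cycles of the NAE constraints, together with isolated vertices. Such a cycle is directed iff its four literals are equal. ∎

### 5.2 From Orientations to Gaussian Distributions

One factor per gadget would give vector-valued variables. Splitting these into their coordinates would disconnect the gadgets. We therefore mix the coordinates at each vertex, and use weak couplings to control all conditioning sets at once.

Let $H^*$ be obtained by replacing each vertex $v$ of $H$ by a clique $B_v$ of five vertices, called a *block*. Blocks of adjacent vertices are joined completely. The maximum degree is at most $6\cdot5+4=34$. A *blow-up* of an orientation of $H$ directs the edges between blocks as in $H$, and each block by an arbitrary linear order.

**Lemma 3.** *There are $\lambda,K,F$, independent of $\psi$, with the following property. One can compute in polynomial time a covariance matrix on the vertices of $H^*$, with entries in $F$ and eigenvalues in $[1/K,K]$, whose centered Gaussian distribution $P$ satisfies:*

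- *(A) $P$ is Markov to every blow-up of every admissible orientation.*
- *(B) $|\rho(u,w\mid S)|\ge\lambda$ for all $u,w$ adjacent in $H^*$ and all $S$.*
- *(C) Let $\{x_1,x_2\}$ and $\{y_1,y_2\}$ be the pairs of opposite corners of a face, in either role. If $u\in B_{x_1}$, $w\in B_{x_2}$ and $u\perp w\mid S$, then $S$ contains all or none of $B_{y_1}\cup B_{y_2}$.*
- *(D) Let $(a,b,c)$ be a hinge. If $u\in B_a$, $w\in B_c$ and $u\perp w\mid S$, then $S$ meets $B_b$.*

**Proof.** *Construction.* Give each vertex $v$ of $H$ a random vector $\xi_v\in\mathbb R^5$. Assign a different coordinate of $\xi_v$ to each gadget $g$ containing $v$, and let $e_{v,g}$ be the corresponding unit vector.

The concatenation $\xi$ is centered Gaussian. Different gadgets are independent, and unused coordinates are independent standard normals. A face $(x_1,x_2,y_1,y_2)$ and a hinge $(a,b,c)$ have the covariance matrices
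$$\begin{pmatrix}1&0&\varepsilon&\varepsilon\\0&1&\varepsilon&-\varepsilon\\ \varepsilon&\varepsilon&1&0\\ \varepsilon&-\varepsilon&0&1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&\varepsilon&\varepsilon^2\\ \varepsilon&1&\varepsilon\\ \varepsilon^2&\varepsilon&1\end{pmatrix}.$$
Thus $\mathrm{Cov}(\xi)=I+E$ with $E=\varepsilon J+\varepsilon^2L$, where the operator norms satisfy $\|J\|\le\sqrt2$ and $\|L\|\le1$. For $0<\varepsilon\le1/4$, we have $\|E\|\le2\varepsilon\le1/2$.

Each vertex of $H$ shares a gadget with at most $14$ others. Color the vertices greedily with $15$ colors so that the vertices of each gadget have distinct colors. For each color we will choose an ordered basis of $\mathbb R^5$. If $u$ is the $i$-th vertex of $B_v$, let $\mu_u$ be the $i$-th basis vector for the color of $v$, placed in the coordinates of $\xi_v$. Let $P$ be the distribution of the variables $X_u=\mu_u^\top\xi$.

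*Property (A).* In a face, each opposite pair has covariance matrix $I$. Its conditional covariance matrix given the other pair is $(1-2\varepsilon^2)I$. So the face is Markov to both alternating orientations. The ends of a hinge have conditional covariance $\varepsilon^2-\varepsilon^2=0$ given its center. So the hinge is Markov to its noncollider orientations.

By Fact 1, the vectors $\xi_v$ are Markov to every admissible orientation. The same holds for the vectors $X_{B_v}$, which are invertible images of them. Weak union, applied along the order within each block, gives (A).

*An expansion of the conditional covariance.* Fix a set $S$ and distinct $u,w\notin S$. Let the columns of $U$ be an orthonormal basis of the span of $\{\mu_s:s\in S\}$. The projection $\Pi=UU^\top$ is block diagonal, with one block per vertex of $H$. Put $\bar u=(I-\Pi)\mu_u$ and $\bar w=(I-\Pi)\mu_w$.

The difference $X_u-\bar u^\top\xi$ is a linear function of $X_S$, and $U^\top\bar u=0$. The same holds for $w$. Hence
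$$\mathrm{Cov}(X_u,X_w\mid X_S)=\bar u^\top(I+E)\bar w-\bar u^\top EU(I+U^\top EU)^{-1}U^\top E\bar w .$$
The inverse differs from $I$ by at most $4\varepsilon$ in norm. We obtain
$$\mathrm{Cov}(X_u,X_w\mid X_S)=c_0+c_1\varepsilon+c_2\varepsilon^2+O\big(\varepsilon^3\|\mu_u\|\|\mu_w\|\big),\tag{2}$$
$$c_0=\bar u^\top\bar w,\qquad c_1=\bar u^\top J\bar w,\qquad c_2=\bar u^\top(L-J\Pi J)\bar w .$$
The constant in the error term is absolute. In particular, it depends on neither $H$ nor $S$.

*The leading coefficients.* Regard $c_0,c_1,c_2$ as rational functions of the entries of the $15$ bases. In each of four cases, we identify a leading coefficient and exhibit bases at which it is nonzero.

1. *$u,w$ lie in the same block.* Choose $\mu_u=e_4$, $\mu_w=e_4+e_5$, and $e_1,e_2,e_3$ for the other three vertices of the block. Then $c_0=1$.

In the remaining cases, $u\in B_v$ and $w\in B_{v'}$ for distinct vertices $v,v'$ of a gadget $g$. Then $c_0$ vanishes identically. If $v,v'$ are nonadjacent, so does $c_1$. The colors in $g$ are distinct, so their bases can be chosen separately. Take permutations of the standard basis with $\mu_u=e_{v,g}$ and $\mu_w=e_{v',g}$. Then $\bar u=e_{v,g}$ and $\bar w=e_{v',g}$.

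2. *$v,v'$ are adjacent in the face $g$.* Then $c_1=\pm1$.

3. *$v=x_1$ and $v'=x_2$ are opposite in the face $g$, and $S$ contains some but not all of $B_{y_1}\cup B_{y_2}$.* As $\Pi$ is block diagonal,
$$c_2=\pm\big(e_{y_1,g}^\top\Pi e_{y_1,g}-e_{y_2,g}^\top\Pi e_{y_2,g}\big).$$
One of the two blocks contains a vertex in $S$, and the other contains a vertex outside $S$. Assign to these two vertices the unit vectors of $g$ in their blocks. Then $c_2=\pm1$.

4. *$v,v'$ are the ends of the hinge $g$ with center $b$, and $S\cap B_b=\emptyset$.* Then $c_2=1-e_{b,g}^\top\Pi e_{b,g}=1$.

*Choice of the constants.* Each leading coefficient involves only the blocks of $u$ and $w$ and those of at most six common neighbors. As a function of the bases, it is determined by the colors of these blocks, the positions of $u$, $w$ and $S$ in them, and the corresponding submatrices of $J$ and $L$. So only finitely many rational functions occur, over all formulas and all sets $S$.

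None of them is the zero function. Hence there are rational bases at which all of them are nonzero. Fix such bases once and for all. The leading coefficients are then bounded away from zero, and all coefficients are bounded. By (2), we can fix a rational $\varepsilon>0$ for which, in all four cases, the leading term is at least twice the remainder in absolute value.

Cases 3 and 4 now give (C) and (D). Cases 1 and 2 bound the conditional covariances of adjacent variables away from zero. Conditional variances are at most the marginal ones, which are bounded, so (B) follows. As the bases and $\varepsilon$ are fixed, the covariance entries come from a fixed finite set. The eigenvalue bounds follow from $\|E\|\le1/2$ and the invertibility of the fixed bases. ∎

**Lemma 4.** *If $\psi$ is satisfiable, then $P\in\mathcal G$ and $\mathcal D(P)$ consists exactly of the blow-ups of admissible orientations. If $\psi$ has exactly one solution, then $P\in\mathcal G_1$.*

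**Proof.** By (A) and (B), all these blow-ups lie in $\mathcal D(P)$. At least one exists by Lemma 2. So $P\in\mathcal G$, and every $D\in\mathcal D(P)$ has skeleton $H^*$.

Fix such a $D$, a topological ordering and a face. Name the corners so that the last vertex of their four blocks lies in $Y=B_{y_1}\cup B_{y_2}$. For $u\in B_{x_1}$ and $w\in B_{x_2}$, the set $\mathrm{pre}(u,w)$ misses this last vertex. By (1) and (C), it misses all of $Y$. Hence all of $B_{x_1}\cup B_{x_2}$ precedes all of $Y$.

Every edge of $H$ lies in a face. So $D$ is a blow-up of an orientation of $H$ with alternating faces. This orientation is acyclic because $D$ is. If a hinge $(a,b,c)$ were a collider, then $\mathrm{pre}(u,w)$ would miss $B_b$ for $u\in B_a$ and $w\in B_c$. This contradicts (1) and (D). Thus the orientation is admissible.

The three vertices of an unshielded triple of $H^*$ lie in different blocks. Hence all blow-ups of one orientation are Markov equivalent. If the solution is unique, the identifiable edges are exactly those between blocks. There are $25|E(H)|\ge25|V(H)|$ of these and $10|V(H)|$ others, which gives a fraction of at least $5/7$. ∎

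### 5.3 Proof of Theorem 4

**Item 1.** It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be 2-colored with no monochromatic hyperedge (Lovász, 1973). Take a variable $s$, and variables $z^0,z^1$ for each hypergraph vertex $z$. For all vertices $z$, hyperedges $\{p,q,r\}$ and $i\in\{0,1\}$, let $\psi$ contain
$$(\neg z^0\vee\neg z^1),\qquad(\neg z^i\vee s),\qquad \mathrm{NAE}(p^i,q^i,r^i,\neg s).$$

The all-zero assignment is the only solution with $s=0$. It provides a member of $\mathcal D(P)$. In a solution with $s=1$, the sets $\{z:z^0=1\}$ and $\{z:z^1=1\}$ are disjoint and both meet every hyperedge. Such a solution exists iff the hypergraph is 2-colorable.

If it is not, then $P\in\mathcal G_1$ by Lemma 4. If it is, a coloring and its complement give two solutions, and every variable equals $1$ in at least one of them. Every ladder then occurs in both directions. Edges within blocks do so as well, so no edge is identifiable.

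**Item 2.** Let $\varphi$ be a 3-CNF formula. Let $\psi$ consist of $(s\vee s)$ and one constraint $\mathrm{NAE}(\ell_1,\ell_2,\ell_3,\neg s)$ for each clause $(\ell_1\vee\ell_2\vee\ell_3)$. The solutions of $\psi$ and $\varphi$ correspond bijectively, and $n$ is linear in the number of clauses.

Run the supposed algorithm up to its time bound, read an assignment from the ladders, and check it. By Lemma 4, this decides whether $\varphi$ is satisfiable. The Exponential Time Hypothesis excludes time subexponential in the number of clauses (Impagliazzo et al., 2001).

**Item 3.** If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula with constant probability, then $\mathsf{NP}=\mathsf{RP}$ (Valiant and Vazirani, 1986). Given such a formula, construct $\psi$ as in item 2. We use a padding argument in the spirit of Sheldon and Young (2013).

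For a variable $z$, lengthen its ladder until it holds a fraction of at least $1-\delta/2$ of the edges of $H$. Then $P\in\mathcal G_1$, and the ladder accounts for the same fraction of the identifiable edges. So the supposed algorithm directs an expected fraction of at least $1/2+\delta/2$ of the ladder's identifiable edges correctly.

Take a majority vote over these edges and over $O(\delta^{-2}\log N)$ independent runs, where $N$ is the number of variables. By Hoeffding's inequality, this gives the value of $z$ with error probability at most $1/(3N)$. Repeating this for each variable solves $\varphi$. ∎

## 6. Application to Learning from Samples

The distributions above contain exact cancellations, which occur with probability zero for random parameters. The hardness nevertheless extends to faithful models, as soon as the input consists of samples.

**Corollary 1.** *There is a family $\mathcal F$ of linear Gaussian DAG models with the following properties.*

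1. *Each model is faithful to its DAG, has maximum degree at most $34$ and uniformly bounded condition number, and satisfies $|\rho(u,w\mid S)|\ge\lambda/2$ for all adjacent $u,w$ and all $S$.*
2. *An estimator using $O(\log n)$ samples recovers the Markov equivalence class of every model in $\mathcal F$ with probability at least $2/3$.*
3. *Unless $\mathsf{NP}=\mathsf{RP}$, no randomized algorithm running in time $\mathrm{poly}(n)$ does so, even if it is given the skeleton and may draw polynomially many samples.*

**Proof.** Fix a small constant $\eta>0$. For each $P\in\mathcal G_1$ and $D\in\mathcal D(P)$, include all centered Gaussian models that are Markov and faithful to $D$ and whose covariance matrix is within $\eta$ of that of $P$ in operator norm.

A partial correlation is a normalized entry of the inverse of a principal submatrix. With eigenvalues bounded above and below, it is Lipschitz in the operator norm, uniformly in $n$. This gives item 1 for small $\eta$.

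Choose $\eta$ also below a quarter of the smallest gap in $F$. With $O(\log n)$ samples, all empirical covariances have error below $\eta$ with probability at least $2/3$. Rounding them to $F$ then recovers $P$. Exhaustive search finds $\mathcal D(P)$, which is the class of $D$. This proves item 2.

Faithful parameters are dense among the linear Gaussian parameters of $D$ (Spirtes et al., 2000, Theorem 3.2). So each $P\in\mathcal G_1$ is a limit of members of $\mathcal F$ with the same equivalence class. For fixed $n$ and sample size, the distributions of the samples converge in total variation.

An algorithm that succeeds on all of $\mathcal F$ therefore also succeeds on samples from $P$ with probability at least $2/3$. Given the covariance matrix of $P$, we can generate the polynomially many sample bits that it reads, with negligible total variation error. We then direct all identifiable edges correctly with probability at least $0.6$. By Theorem 4(3), this implies $\mathsf{NP}=\mathsf{RP}$. ∎

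## 7. Conclusions

Without orientation-faithfulness, maximal orientation splits into two tasks. All consequences of the conservative PC labels can be found in polynomial time, by one sink elimination per vertex. This procedure can replace the Meek rules in the last step of CPC whenever the e-pattern is extendable. Finding all consequences of the distribution is NP-hard, even for sparse Gaussian models with a known skeleton. In particular, unless NP = RP, no polynomial-time method recovers the sparsest Markov equivalence class whenever that class is unique.

These are worst-case results, and we have not measured how many arcs Algorithm 1 gains on real data. The degree bound of $34$ has not been optimized, and the smallest degree at which IDENTIFY is hard remains open.

## References

D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5, 2004.

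D. Colombo and M. H. Maathuis. Order-independent constraint-based causal structure learning. *JMLR*, 15, 2014.

D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

D. Geiger and J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, 21(4), 1993.

L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9(2), 1977.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63(4), 2001.

M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 8, 2007.

L. Lovász. Coverings and colorings of hypergraphs. In *4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 1973.

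M. Luttermann, M. Wienöbst, and M. Liśkiewicz. Practical algorithms for orientations of partially directed graphical models. In *CLeaR*, 2023.

C. Meek. Causal inference and causal explanation with background knowledge. In *UAI*, 1995.

R. H. Möhring, M. Skutella, and F. Stork. Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing*, 33(2), 2004.

S. Ordyniak and S. Szeider. Parameterized complexity results for exact Bayesian network structure learning. *JAIR*, 46, 2013.

J. Ramsey, P. Spirtes, and J. Zhang. Adjacency-faithfulness and conservative causal inference. In *UAI*, 2006.

G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7(1), 2018.

D. Sheldon and N. E. Young. Hamming approximation of NP witnesses. *Theory of Computing*, 9, 2013.

L. Solus, Y. Wang, and C. Uhler. Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika*, 108(4), 2021.

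P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

P. Spirtes and J. Zhang. A uniformly consistent estimator of causal effects under the $k$-triangle-faithfulness assumption. *Statistical Science*, 29(4), 2014.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41(2), 2013.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

S. van de Geer and P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Annals of Statistics*, 41(2), 2013.

T.-Z. Wang and Z.-H. Zhou. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

M. Wienöbst, M. Bannach, and M. Liśkiewicz. Extendability of causal graphical models: Algorithms and computational complexity. In *UAI*, 2021.

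R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
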